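\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ha}{\widehat{\ba}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\WTEE}{{\rm WTEE}}

\begin{document}

\title{Blind Layers: Limits of Identifying Parabolic Equations\\ with Varying Coefficients near a Dirichlet Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

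\begin{abstract}
A standard approach to identifying a partial differential equation (PDE) writes $u_t$ as a combination of the ten monomials of degree at most two in $u,u_x,u_{xx}$, and recovers the spatially varying coefficients from one noisy solution. We ask how accurate this can be on an interval with zero Dirichlet conditions. We consider coefficients with $\beta\ge1$ bounded derivatives, close to those of a viscous Burgers or a linear parabolic equation, and $N$ samples with Gaussian noise on a sufficiently fine grid.

We show that one combination of the features vanishes to tenth order at the boundary, whatever the initial condition. As a result, around every solution that is smooth up to the initial time, the minimax $L^p$ error is at least of order $N^{-(\beta+1/p)/(2\beta+25)}$. For Lipschitz coefficients this is $N^{-1/27}$ in the maximum norm, while the usual rate for a second-order problem is $N^{-1/7}$. The bound is sharp up to a constant around solutions satisfying two explicit excitation conditions, which hold on a nonempty open set. There it is attained, uniformly over a small neighborhood of fully nonlinear equations, by a nonconvex minimization of a Windowed Time Evolution Error (WTEE). Under the same conditions we determine the optimal error at every point, up to a constant.
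\end{abstract}

\section{Introduction}

An equation can be learned from a solution only to the extent that the solution separates the candidate terms. A boundary condition works against this, since it imposes the same relation at all times. When the coefficients vary in space, data from the interior cannot replace what is lost near the boundary. We compute the size of this loss.

Let $\{\widetilde u_i^n\}$ be noisy samples of one solution of
\begin{equation}\label{E:model}
u_t=\ba(x)\cdot\bff[u],\qquad u(0,t)=u(1,t)=0,
\end{equation}
where
\[
\bff[u]=\bff(u,u_x,u_{xx})=(1,\ u,\ u^2,\ u_x,\ u_x^2,\ uu_x,\ u_{xx},\ u_{xx}^2,\ uu_{xx},\ u_xu_{xx}).
\]
The task is to recover the ten functions $\ba=(a_1,\dots,a_{10})$. This dictionary and this boundary condition are those of the IDENT method of Kang, Liao and Liu \cite{KLL}. IDENT expands Lipschitz coefficients in finite elements, selects candidates by group Lasso, and ranks them by their Time Evolution Error (TEE). In the last experiment of \cite{KLL} all ten coefficients are free to vary. The error formula given there bounds the residual of the linear system, and leaves open how accurate the varying coefficients can be.

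Sparse regression for dynamics was developed in \cite{BPK,Schaeffer}, and a weak formulation in \cite{MB}; see \cite{Review} for the methods that followed IDENT. In \cite{HSHKM}, He et al.\ proved support recovery for constant coefficients under eigenvalue and incoherence conditions. In \cite{HZZ}, He, Zhao and Zhong analyzed what a single solution reveals about a linear equation with varying coefficients on a periodic domain. In \cite{BHOT}, Boull\'e et al.\ established a zero-one law for the identifiability of finitely many coefficients from one noise-free experiment. An optimal nonparametric rate was obtained by Kekkonen \cite{Kek} for the absorption coefficient of a heat equation. In one dimension it is $N^{-\beta/(2\beta+5)}$ for $N$ samples and smoothness $\beta$. In that work the boundary data are positive and the coefficient is prescribed at the boundary.

It is known that boundaries can cause a loss of information. In \cite{BCDPW}, Bonito et al.\ proved stability estimates for an elliptic diffusion coefficient with a weight that may vanish at the boundary. In \cite{HQZ}, Hao, Quaini and Zhong showed that the information on a diffusivity in a crime model decays quadratically near a no-flux boundary. For linear statistical problems whose design or multiplier has a zero of prescribed order, minimax rates were found by Ga\"iffas \cite{Gai} and Pensky \cite{Pen}. These last two works suggest the form of our exponent once the order of degeneracy is known. For \eqref{E:model} this order has to be found, the design depends on the unknown solution, and the problem is fully nonlinear. We are not aware of an earlier minimax rate up to the boundary for a dictionary model.

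In this paper we show that, near viscous Burgers and linear parabolic equations, the order of degeneracy is ten. The boundary condition by itself only makes $u^2$ vanish to second order. The much larger order comes from a cancellation among the six quadratic features, which is enforced by the PDE. Our contributions are:
\begin{enumerate}
\item a lower bound $N^{-(\beta+1/p)/(2\beta+25)}$ on the worst-case $L^p$ error of every method, around every solution of such an equation that is smooth up to the initial time;
\item an example showing that the same bound persists for equations with at most four active terms;
\item a matching local upper bound, with no logarithmic loss, around solutions that satisfy two excitation conditions, and a proof that such solutions exist;
\item under the same conditions, the optimal error at each point. It passes from $N^{-\beta/(2\beta+5)}$ in the interior to $N^{-\beta/(2\beta+25)}$ in a \emph{blind layer} of width $N^{-1/(2\beta+25)}$.
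\end{enumerate}

Section \ref{sec:lower} gives the set-up, the lower bound and examples. Section \ref{sec:upper} introduces WTEE and states the upper bound. Section \ref{sec:wall} develops its main tool, a normal form for solutions near the boundary. Section \ref{sec:summary} concludes, and the remaining proofs are in the Appendix.

\section{Blind layers and a lower bound for every method}\label{sec:lower}

We fix the notation and the model in Sections \ref{ssec:notation} and \ref{ssec:setup}. The lower bound is in Section \ref{ssec:lower}, and examples are in Section \ref{ssec:examples}.

\subsection{Notations}\label{ssec:notation}

Let $Q=[0,1]\times[0,T]$. We call $x=0$ and $x=1$ the walls. The norms of the parabolic H\"older spaces $C^{1/4,1/8}(Q)$ and $C^{2+1/4,1+1/8}(Q)$ are written $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(2)}$. For a function $H$ on $\R^3$, $j^2H(z)\in\R^{10}$ is the vector of its derivatives of order at most two at $z$. We write $A\lesssim B$ if $A\le CB$, where $C$ does not depend on the grid, the noise level, or the point and the pair in $\calM_\delta$ under consideration. If both $A\lesssim B$ and $B\lesssim A$, we write $A\asymp B$.

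\subsection{The set-up of the problem}\label{ssec:setup}

A \emph{reference equation} is an instance of \eqref{E:model} of the form
\begin{equation}\label{E:ref}
u_t=c(x)u_{xx}+b(x)u_x+r(x)u-\kappa uu_x,\qquad \kappa b(0)=\kappa b(1)=0,
\end{equation}
where $c>0$, $b$ and $r$ belong to $C^\infty[0,1]$ and $\kappa$ is a constant. This includes all the parabolic equations tested in \cite{KLL}. Let $\ba^*$ be its coefficient vector, and let $u^*\in C^\infty(Q)$ be any solution vanishing at the walls. Smoothness at $t=0$ is automatic if the observation begins after the evolution has started.

Fix an integer $\beta\ge1$ and $\delta>0$. The unknown pair belongs to
\[
\calM_\delta=\big\{(\ba,u)\text{ satisfying \eqref{E:model}}:\ \|\ba-\ba^*\|_{W^{\beta,\infty}}\le\delta,\ \ \|u-u^*\|_{(2)}\le\delta\big\}.
\]
The case $\beta=1$ is that of Lipschitz coefficients. On the grid $x_i=i\Delta x$, $t_n=n\Delta t$ with $\Delta x=1/N_1$ and $\Delta t=T/N_2$, we observe
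\[
\widetilde u_i^n=u(x_i,t_n)+\xi_i^n,\qquad 0\le i\le N_1,\quad 0\le n\le N_2,
\]
where the $\xi_i^n$ are independent $\mathcal N(0,\sigma^2)$ variables. We define the effective sample size $N$, and assume throughout that the grid is fine in the following sense:
\begin{equation}\label{E:grid}
N=\frac1{\sigma^2\Delta x\Delta t},\qquad \Delta x+\Delta t\lesssim N^{-1/4}.
\end{equation}
For fixed $\sigma$ we have $N\asymp N_1N_2$, and \eqref{E:grid} allows both $\Delta t\asymp\Delta x$ and $\Delta t\asymp\Delta x^2$.

The \textbf{objective} is to find the order of the minimax errors
\[
\calR(x)=\inf_{\ha}\sup_{\calM_\delta}\E|\ha(x)-\ba(x)|,\qquad
\calR_p=\inf_{\ha}\sup_{\calM_\delta}\E\|\ha-\ba\|_{L^p(0,1)},\quad 1\le p\le\infty,
\]
where $\ha$ ranges over all estimators. The answer is expressed through the layer width $h$ and the local resolution $\ell(x)$:
\begin{equation}\label{E:scales}
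h=N^{-\frac1{2\beta+25}},\qquad D(x)=\max\{h,\min(x,1-x)\},\qquad \ell(x)=\big(ND(x)^{20}\big)^{-\frac1{2\beta+5}}.
\end{equation}
With $\ell_0=N^{-1/(2\beta+5)}$ we have $\ell_0\le\ell(x)\le h\le D(x)$, and $\ell(x)=h$ within distance $h$ of a wall.

\subsection{A relation of order ten, and the lower bound}\label{ssec:lower}

For the heat equation with wall flux $g(t)=u_x(0,t)$, one has the classical expansion $u=gx+g'x^3/6+g''x^5/120+O(x^7)$; see \cite{Bur}. It gives
\[
u-xu_x+\frac{x^2}3u_{xx}=\frac{g''(t)}{45}\,x^5+O(x^7).
\]
The square of the left side lies in the span of the dictionary. Every reference equation has such a relation.

\begin{lemma}\label{L:blind}
There are $\alpha_1,\alpha_2\in C^\infty[0,1]$, depending only on the equation \eqref{E:ref}, with $\alpha_1(0)=\alpha_2(0)=1$, such that
\[
\Lambda u:=u-x\alpha_1(x)u_x+\frac{x^2}3\alpha_2(x)u_{xx}\ \in\ x^5C^\infty(Q)
\]
for every solution $u\in C^\infty(Q)$ vanishing at $x=0$.
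\end{lemma}

\begin{proof}
Let $u_k(t)=\partial_x^ku(0,t)$. At $x=0$ the equation gives $u_2=\nu u_1$ with $\nu=-b(0)/c(0)$. Its first two $x$-derivatives give, with all coefficients evaluated at $0$,
\begin{align*}
\dot u_1&=cu_3+(c'+b)u_2+(b'+r)u_1-\kappa u_1^2,\\
\dot u_2&=cu_4+(2c'+b)u_3+(c''+2b'+r)u_2+(b''+2r')u_1-3\kappa u_1u_2.
\end{align*}
Since $\dot u_2=\nu\dot u_1$ and $\kappa\nu=0$, $u_4$ is a fixed linear combination of $u_1$ and $u_3$. Hence $u\in u_1P_1+u_3P_3+x^5C^\infty(Q)$ for two fixed polynomials $P_1=x+O(x^2)$ and $P_3=x^3/6+O(x^4)$. The Wronskian of $P_1,P_3,u$ equals
\[
(x+O(x^2))\,u-(x^2+O(x^3))\,u_x+(x^3/3+O(x^4))\,u_{xx}.
\]
Dividing by the coefficient of $u$ defines $\Lambda$ near $0$, and we extend $\alpha_1,\alpha_2$ smoothly to $[0,1]$. Near $0$ this operator annihilates $P_1$ and $P_3$, and it maps $x^5C^\infty$ into itself.
\end{proof}

Adding $\vartheta(x)(\Lambda u)^2$ to the equation changes the coefficient of $u^2$ by $\vartheta$. If $\vartheta$ is a suitable bump of height $\ell^\beta$ and width $\ell$ at distance $D$ from the wall, one expects the solution to move by $D^{10}\ell^{\beta+2}$ on an interval of length $\ell$. This is at the noise level when $D^{10}\ell^{\beta+5/2}=N^{-1/2}$, which is \eqref{E:scales}. Appendix \ref{A:lower} proves the following.

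\begin{theorem}\label{T:lower}
Fix any reference equation, any solution $u^*\in C^\infty(Q)$ vanishing at the walls, and any $\delta>0$. Assume \eqref{E:grid}. For all sufficiently large $N$,
\begin{enumerate}
\item[1)] $\calR(x)\gtrsim\ell(x)^\beta$ for every $x\in[0,1]$;
\item[2)] $\calR_p\gtrsim N^{-(\beta+1/p)/(2\beta+25)}$ for $1\le p\le\infty$;
\item[3)] if $b(0)=0$, there are two pairs in $\calM_\delta$ that no test distinguishes with both error probabilities below $0.49$. The first differs from $\ba^*$ only in the terms $u^2,uu_x,u_x^2$, and has $a_3\gtrsim h^\beta$ on $[0,h]$. The second differs from $\ba^*$ only in the terms $uu_{xx},u_xu_{xx},u_{xx}^2$, and has $a_3\equiv0$.
\end{enumerate}
These statements remain true when the initial condition is known to be $u^*(\cdot,0)$.
\end{theorem}

The competing coefficients in the proof depend on $u^*$ only through a small constant factor. The same bounds therefore hold when any fixed number of smooth solutions is observed with independent noise.

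\subsection{Examples}\label{ssec:examples}

For the heat equation, part 3) compares
\begin{align*}
u_t&=u_{xx}+\vartheta(x)\,(u-xu_x)^2,\\
u_t&=u_{xx}-\vartheta(x)\,\tfrac{x^2}3u_{xx}\big(2u-2xu_x+\tfrac{x^2}3u_{xx}\big).
\end{align*}
Each has four active terms, and they share no nonlinear term. The bound in part 2) thus holds even if the equation is known to have at most four active terms.

Proposition \ref{P:twopoint} in Appendix \ref{A:lower} applies to any combination of features that has a nonzero coefficient vector at the wall and vanishes there to an order $m\ge1$. It gives the lower bound $N^{-\beta/(2\beta+2m+5)}$ at the wall. We obtain the following table, and claim sharpness only for its last row.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Unknown coefficients & Combination & $m$ & Lower bound at the wall, $\beta=1$\\ \hline
those of the active terms & $\ba^*\cdot\bff[u^*]=u^*_t$ & $1$ & $N^{-1/9}$\\
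those of $u,u_x,u_{xx}$ & $\Lambda u^*$ & $5$ & $N^{-1/17}$\\
all ten & $(\Lambda u^*)^2$ & $10$ & $N^{-1/27}$\\ \hline
\end{tabular}
\end{center}

The first row is consistent with \cite[Figure 12]{KLL}. There $b=-2x$ and $c=0.05+0.2\sin\pi x$ are recovered from downsampled data, and the estimate of $b$ is poor near $x=1$. The invisible direction $(b,c)$ equals $(-2,0.05)$ at $x=1$, which is almost the direction of $b$. At $x=0$ it equals $(0,0.05)$. Errors in that experiment come from discretization, so we offer this as an interpretation only.

\section{Windowed Time Evolution Error (WTEE)}\label{sec:upper}

We now show that the exponent in Theorem \ref{T:lower} cannot be improved. Fix a compact time interval $J\subset(0,T)$ of positive length, and let $N$ be large.

\subsection{The proposed estimator}

Following \cite{KLL}, we judge a candidate equation by comparing its solution with the data. TEE adds up absolute differences. We instead integrate signed differences over windows, so that the noise averages out, as in the multiresolution norm of Nemirovski \cite{Nem}.

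\textbf{The first step} is to form the piecewise bilinear interpolant $U$ of the data.

\textbf{The second step} is to choose windows of length $\ell(x)$ that point away from the nearest wall:
\[
I_x=[x+\ell(x),x+2\ell(x)]\ \text{ for }x\le\tfrac12,\qquad I_x=[x-2\ell(x),x-\ell(x)]\ \text{ for }x>\tfrac12 .
\]
Given a point of interest $x_*\in[0,1]$, define the weight
\[
\omega(x)=\sqrt{\log(e+n(x))},\qquad n(x)=\min_{y\in\{0,x_*,1\}}|\varsigma(x)-\varsigma(y)|,\qquad \varsigma(x)=\int_0^x\frac{dy}{\ell(y)}.
\]

\textbf{The final step} is to compare solutions. Let $[w]_I$ be the supremum of $|\iint_{I'\times J'}w|$ over all intervals $I'\subset I$ and $J'\subset J$. Define the seminorm
\begin{equation}\label{E:wtee}
\WTEE(w)=\max\Big\{\sup_{0\le x\le1}\frac{[w]_{I_x}}{\omega(x)\sqrt{\ell(x)}},\ \ \sup_{|I|=\ell_0}\frac{[w]_I}{\sqrt{\ell_0\log N}}\Big\}.
\end{equation}

\begin{algorithm}[h]
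\caption{Identification by Windowed Time Evolution Error}\label{alg}
\textbf{Input}: The data, the class $\calM_\delta$, the interval $J$ and the point $x_*$.\\
\textbf{[Step 1]} Interpolate the data to obtain $U$.\\
\textbf{[Step 2]} Form the windows $I_x$ and the weights $\omega(x)$.\\
\textbf{[Step 3]} Choose $(\ha,\widehat u)\in\calM_\delta$ with $\WTEE(\widehat u-U)$ within $N^{-1/2}$ of its infimum.\\
\textbf{Output}: The coefficients $\ha$.
\end{algorithm}

To make the choice measurable, take the first admissible member of a fixed sequence of pairs whose solutions are dense in the maximum norm. Step 3 is a nonconvex problem over coefficients and initial conditions. We use it to find the attainable accuracy, and make no claim about its cost.

\subsection{Recovery theory of WTEE}

Some condition on the solution is needed, since $u^*=0$ reveals almost nothing. We call a solution $u$ \emph{exciting} on $J$ if the following hold.
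\begin{description}
\item[(E1)] For every $x\in(0,1)$, the ten components of $\bff[u](x,\cdot)$ are linearly independent on $J$.
\item[(E2)] At each wall, the flux $g(t)=u_x$ takes some value $g_*$ at $18$ times $\tau_1,\dots,\tau_{18}$ in the interior of $J$, with $g'(\tau_k)\ne0$, and the $18\times18$ matrix
\[
\big[\,g''(\tau_k)^i\,g'(\tau_k)^j\,\big],\qquad 1\le k\le18,\quad i,j\ge0,\quad 5i+j\le10,
\]
is invertible.
\end{description}
Neither condition prescribes how fast the features degenerate at the walls.

\begin{proposition}\label{P:exist}
For every reference equation and every $J$, there is a solution $u^*\in C^\infty(Q)$ that is exciting on $J$. If $u^*$ is exciting and $\delta$ is small, then every solution in $\calM_\delta$ is exciting.
\end{proposition}

\begin{theorem}\label{T:upper}
Let $u^*\in C^\infty(Q)$ be a solution of a reference equation that is exciting on $J$, and assume \eqref{E:grid}. There is $\delta_0>0$ such that, for fixed $0<\delta\le\delta_0$ and all sufficiently large $N$, Algorithm \ref{alg} satisfies
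\begin{equation}\label{E:upper}
\sup_{\calM_\delta}\ \E\sup_{0\le x\le1}\frac{|\ha(x)-\ba(x)|}{\omega(x)\,\ell(x)^\beta}\lesssim1
\end{equation}
uniformly in $x_*$. Consequently,
\begin{enumerate}
\item[1)] $\calR(x)\asymp\big(ND(x)^{20}\big)^{-\beta/(2\beta+5)}$ uniformly in $x\in[0,1]$;
\item[2)] $\calR_p\asymp N^{-(\beta+1/p)/(2\beta+25)}$ for $1\le p\le\infty$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{A:upper} and \ref{A:exist}. Although the blind layer shrinks, it dominates the error in every $L^p$ norm. For Lipschitz coefficients the optimal $L^1$ error is $N^{-2/27}$, while the optimal error at a fixed interior point is $N^{-1/7}$.

\section{Nonlinear equations near a wall}\label{sec:wall}

For the upper bound we must show that no combination of features vanishes beyond order ten. This has to hold uniformly over fully nonlinear equations with merely Lipschitz coefficients, whose solutions need not have a fifth-order Taylor expansion in $x$. We work at $x=0$; the other wall follows by reflection. In this section $\delta$ is small, $(\ba,u)\in\calM_\delta$, and all bounds are uniform over $\calM_\delta$.

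\subsection{Solving the equation for $u_{xx}$}

Fix a closed cube $B\subset\R^3$ containing all points within distance $1$ of the range of $(u^*,u^*_x,u^*_t)$. For $z=(z_0,z_1,z_2)\in B$, consider the equation $\ba\cdot\bff(z_0,z_1,s)=z_2$. For $\ba=\ba^*(x)$ it is linear in $s$ with slope $c(x)$, and its solutions satisfy $|s|\le\bar s-1$ for some constant $\bar s$. If $|\ba-\ba^*(x)|\le\delta$, the slope on $[-\bar s,\bar s]$ is $c(x)+O(\delta)$, and this interval contains exactly one solution $s=G(\ba,z)$. The function $G$ is smooth, $\partial_{z_2}G\asymp1$, and
\begin{equation}\label{E:G}
u_{xx}=G(\ba(x),u,u_x,u_t).
\end{equation}
The map $z\mapsto(z_0,z_1,G)$ is a diffeomorphism onto its image, and a quadratic polynomial is determined by its $2$-jet at any point. Hence, for $\bth\in\R^{10}$ and $z\in B$,
\begin{equation}\label{E:jet}
\|P_{\bth}\|_{C^{11}(B)}\lesssim|\bth|\lesssim|j^2P_{\bth}(z)|,\qquad\text{where }P_{\bth}(z)=\bth\cdot\bff\big(z_0,z_1,G(\ba(x),z)\big).
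\end{equation}

\begin{lemma}\label{L:reg}
For every $l\ge0$ and $T_0>0$, $\partial_t^lu(\cdot,t)$ is bounded in $W^{\beta+2,\infty}(0,1)$ for $T_0\le t\le T$.
\end{lemma}

\begin{proof}
The difference quotients of $u$ in time are bounded and vanish at the walls. They solve linear uniformly parabolic equations with coefficients bounded in $\|\cdot\|_{(0)}$. The local Schauder estimate up to the lateral boundary \cite[Theorem IV.10.1]{LSU} bounds them, and hence $u_t$, in $C^{2+1/4,1+1/8}$ away from $t=0$. Since $\ba$ does not depend on $t$, we can differentiate the equation in $t$ and repeat. This gives the same bound for every $\partial_t^lu$. Finally, if all $\partial_t^lu$ are bounded in $W^{k+1,\infty}$ for some $1\le k\le\beta$, then \eqref{E:G} bounds them in $W^{k+2,\infty}$.
\end{proof}

\subsection{A normal form}

We use three classes of functions of $x\in[0,x_1]$, with $x_1$ small, and of further variables ranging over compact sets. Each condition below is imposed on $f$ and on each of its derivatives in the further variables:
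\[
\calT^1:\ f,f_x\in L^\infty;\qquad \calT^2:\ f,f_x,xf_{xx}\in L^\infty;\qquad \calW:\ f,f_x,f_{xx}\in L^\infty.
\]
By the chain rule, each class is closed under products, under substitution of its members for the further variables, and under inversion in those variables when the Jacobian has a bounded inverse. Also $x\calT^2\subset\calW\subset\calT^2\subset\calT^1$.

For a polynomial $P$, the average $\int_0^1P(\lambda)f(\lambda x,\cdot)\,d\lambda$ maps $\calT^1$ into $\calT^2$. Indeed, for $P=\lambda^k$ its derivative is $x^{-k-2}\int_0^xy^{k+1}f_x(y,\cdot)\,dy$, which is bounded and has derivative $O(1/x)$.

\begin{lemma}\label{L:normal}
Let $g=u_x(0,\cdot)$, $X=u_x$, $Y=u_t/x$ and $\mu(v)=\partial_{z_2}G(\ba(0),0,v,0)$. On $[0,x_1]\times J$,
\begin{equation}\label{E:normal}
u=xX+x^2E(x,X,xY)+x^5A(x,X)\,Z,
\end{equation}
where $E,A\in\calT^2$, $A(0,v)=\mu(v)^2/45$, and
\[
X-g,\quad Y-g',\quad Z-g''\ \in\ x\calT^2 .
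\]
In particular $X,Y,Z\in\calW$.
\end{lemma}

\begin{proof}
Let $s=u_{xx}$, which is in $\calT^1$ by Lemma \ref{L:reg}. Put $\mathsf I_0s=\int_0^1s(\lambda x,t)\,d\lambda$ and $\mathsf I_1s=\int_0^1(1-\lambda)s(\lambda x,t)\,d\lambda$. Then
\begin{equation}\label{E:integrate}
u=xg+x^2\,\mathsf I_1s,\qquad u_x=g+x\,\mathsf I_0s,\qquad u_t=xg'+x^2\partial_t\mathsf I_1s .
\end{equation}
This proves the claims about $X$ and $Y$.

Set $y_1=xg'$ and $y_2=x^3g''$. By a \emph{$k$-expansion} we mean an expression
\[
\sum_{j=0}^3e_j(x,g)\,y_1^j+e_4(x,g)\,y_2,\qquad e_j\in\calT^k .
\]
The averages $\mathsf I_0,\mathsf I_1$ turn $1$-expansions into $2$-expansions, and map $x^n\calT^1$ into $x^n\calT^2$. Moreover,
\[
x^2\partial_t(e_jy_1^j)=x(\partial_ge_j)\,y_1^{j+1}+je_j\,y_1^{j-1}y_2\quad(j\le3),\qquad x^2\partial_t(e_4y_2)\in x^5\calT^k .
\]
Since $y_1^4$, $y_1y_2$ and $y_2^2$ belong to $x^4\calT^2$, the operator $x^2\partial_t$ preserves $k$-expansions modulo $x^4\calT^k$.

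We claim that $s$ is a $1$-expansion modulo $x^n\calT^1$ for $n=0,\dots,4$. For $n=0$ take the zero expansion. Suppose the claim holds for some $n\le3$, with coefficients $s_0,\dots,s_4$. By \eqref{E:integrate}, $u$, $u_x$ and $u_t$ are $2$-expansions modulo $x^{n+1}\calT^2$. With their coefficients evaluated at $x=0$, these three expansions are
\begin{equation}\label{E:lead}
0,\qquad g,\qquad y_1+\tfrac16s_1(0,g)\,y_2 .
\end{equation}
Substitute the expansions into \eqref{E:G} and apply Taylor's formula in $(y_1,y_2)$. Since $\ba$ is Lipschitz, this proves the claim for $n+1$. By \eqref{E:lead}, the new coefficients of $y_1$ and $y_2$ at $x=0$ are $\mu(g)$ and $\mu(g)s_1(0,g)/6$. The final expansion therefore has $s_1=\mu$ and $s_4=\mu^2/6$ at $x=0$.

Apply \eqref{E:integrate} once more, together with $u-xu_x=-x^2\int_0^1\lambda s(\lambda x,t)\,d\lambda$. Modulo $x^4\calT^2$, the functions $X$, $u_t$ and $(u-xX)/x^2$ are $2$-expansions $\Theta_0,\Theta_1,\Theta_2$. We regard these as functions of independent variables $(x,g,y_1,y_2)$. At $x=0$,
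\[
\Theta_0=g,\qquad\Theta_1=y_1+\frac\mu6y_2,\qquad \partial_{y_1}\Theta_2\big|_{y_1=0}=-\frac\mu3,\qquad\partial_{y_2}\Theta_2=-\frac{\mu^2}{30}.
\]
For small $x$ we can therefore invert $(g,y_1)\mapsto(\Theta_0,\Theta_1)$ and write $\Theta_2=\widetilde E(x,\Theta_0,\Theta_1,y_2)$ with $\widetilde E\in\calT^2$. Let $E(x,v,y)=\widetilde E(x,v,y,0)$ and $A(x,v)=\partial_{y_2}\widetilde E(x,v,0,0)$. Then
\[
A(0,v)=-\frac{\mu^2}{30}+\frac\mu3\cdot\frac\mu6=\frac{\mu^2}{45},
\]
so $A$ is bounded below for small $x$. Since $u_ty_2$ and $y_2^2$ belong to $x^4\calT^2$, Taylor's formula gives
\[
(u-xX)/x^2=E(x,X,u_t)+A(x,X)\,x^3g''+x^4\varrho,\qquad \varrho\in\calT^2 .
\]
Take $Z=g''+x\varrho/A(x,X)$.
\end{proof}

\subsection{Test functions that lose only ten powers}

The functions of $X$ in \eqref{E:normal} are not polynomials in general. We remove them by comparing different times at which $X$ has the same value. This is the purpose of (E2).

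\begin{lemma}\label{L:test}
Suppose $u^*$ satisfies (E2), and let $z_*=(0,g_*,0)$. There is $\delta_1>0$ with the following property. For each $\eta>0$ there is $x_\eta\in(0,1/4)$ such that every pair in $\calM_{\delta_1}$ admits a function $\Psi:[0,x_\eta]\times J\to\R^{10}$ with
\[
\Big|x^{-10}\int_J\Psi(x,t)\,H(u,u_x,u_t)\,dt-j^2H(z_*)\Big|\le\eta\|H\|_{C^{11}(B)}
\]
for all $0<x\le x_\eta$ and all $H\in C^{11}(B)$. The function $\Psi$ vanishes near the ends of $J$. It lies in $\calW$, with bounds that depend on $\eta$ but not on the pair.
\end{lemma}

\begin{proof}
By Lemma \ref{L:reg} and interpolation, the flux $g$ is close to that of $u^*$ in $C^3(J)$ when $\delta_1$ is small. Choose small disjoint intervals $J_k$ around the times $\tau_k$, and then small $\delta_1$, $x_1$ and $\rho_1$. By Lemma \ref{L:normal}, for $x\le x_1$ the map $X(x,\cdot)$ has $|X_t|\gtrsim1$ on $J_k$, and its inverse $\tau_k(x,v)$ is defined for $|v-g_*|\le2\rho_1$. By (E2), the matrix $[(Z^iY^j)(x,\tau_k(x,v))]$ has a bounded inverse. Thus there are $\pi_k^{ij}\in\calW$ with
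\begin{equation}\label{E:dual}
\sum_k\pi_k^{ij}(x,v)\,(Z^{i'}Y^{j'})(x,\tau_k(x,v))=\delta_{ii'}\delta_{jj'}\qquad(5i+j\le10,\ \ 5i'+j'\le10).
\end{equation}

We may assume $\|H\|_{C^{11}}=1$. Let $H_{ij}(x,v)$ be the Taylor coefficient of $\zeta^iy^j$ at the origin of
\[
(\zeta,y)\mapsto H\big(xv+x^2E(x,v,y)+A(x,v)\zeta,\ v,\ y\big).
\]
Evaluating at $v=X$, $\zeta=x^5Z$, $y=xY$ and using \eqref{E:normal}, we get
\begin{align}
H(u,u_x,u_t)&=\sum_{5i+j\le10}x^{5i+j}H_{ij}(x,X)\,Z^iY^j+O(x^{11}),\label{E:Hexp}\\
i!\,j!\,H_{ij}(x,v)&=A(0,v)^i\,\partial_{z_0}^i\partial_{z_2}^jH(0,v,0)+O(x).\label{E:Hij}
\end{align}

Let $\psi$ be a smooth probability density supported in $|v-g_*|\le\rho$, where $\rho\le\rho_1$. For $i+n+j\le2$, define
\[
\Psi_{inj}(x,t)=(-1)^n\,i!\,j!\;x^{10-5i-j}\,A(0,X)^{-i}\,\psi^{(n)}(X)\,\pi_k^{ij}(x,X)\,|X_t|\qquad\text{for }t\in J_k,
\]
and set $\Psi_{inj}=0$ for other $t$. This function is in $\calW$. Change variables from $t$ to $v=X(x,t)$ on each $J_k$. Then \eqref{E:dual}, \eqref{E:Hexp} and \eqref{E:Hij} give
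\[
x^{-10}\int_J\Psi_{inj}\,H(u,u_x,u_t)\,dt=(-1)^n\int\psi^{(n)}(v)\,\partial_{z_0}^i\partial_{z_2}^jH(0,v,0)\,dv+O_\rho(x).
\]
After integration by parts, the right side is $\partial_{z_0}^i\partial_{z_1}^n\partial_{z_2}^jH(z_*)+O(\rho)+O_\rho(x)$. Choose $\rho$ small, and then $x_\eta$.
\end{proof}

\section{Concluding remarks}\label{sec:summary}

We determined the local minimax accuracy of the ten varying coefficients in the IDENT model, around smooth exciting solutions of viscous Burgers and linear parabolic equations. Zero Dirichlet conditions change the denominator of the exponent from $2\beta+5$ to $2\beta+25$. Since the lower bound covers every estimator and every smooth solution, it cannot be overcome by better denoising, a weak formulation, or another smooth initial state. The local resolution $\ell(x)$ is coarsest at the walls, which suggests using coarser finite elements there.

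Several questions remain. Condition (E2) is sufficient, and we do not know whether generic initial conditions attain the same rate. We have not given an efficient algorithm that attains it. Solutions that are singular at the initial time, and reference equations outside \eqref{E:ref} such as Fisher's equation, may have different exponents.

\appendix

\section{Proof of the lower bound}\label{A:lower}

Let $\calL w=cw_{xx}+bw_x+rw-\kappa(u^*w)_x$. We use two classical facts \cite[Theorems IV.5.2 and IV.16.3]{LSU}.

First, if $\|F\|_{(0)}<\infty$ and $F(0,0)=F(1,0)=0$, then $w_t-\calL w=F$ with zero initial and boundary data has a unique classical solution, and
\begin{equation}\label{E:schauder}
\|w\|_{(2)}\lesssim\|F\|_{(0)} .
\end{equation}
Second, the Dirichlet Green's function satisfies $|\partial_y^k\Gamma(x,t;y,s)|\lesssim(t-s)^{-(1+k)/2}e^{-(x-y)^2/(C(t-s))}$ for $k=0,1$. (For $k=1$, apply the cited estimate to the adjoint operator.) Hence, if $V_t-\calL V=F_0+\partial_xF_1$ and $V$ vanishes at the walls, then
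\begin{equation}\label{E:green}
|V(x,t)|\lesssim\frac{\|V(\cdot,0)\|_{L^2}}{t^{1/4}}+\int_0^t\Big(\frac{\|F_0(\cdot,s)\|_{L^1}}{(t-s)^{1/2}}+\frac{\|F_1(\cdot,s)\|_{L^2}}{(t-s)^{3/4}}\Big)ds .
\end{equation}

Suppose that $m\ge1$ is an integer, $\bq\in C^\infty([0,1];\R^{10})$, and $\bq\cdot\bff[u^*]=x^m\zeta$ with $\zeta\in C^\infty(Q)$. Put $h_m=N^{-1/(2\beta+2m+5)}$. For a number $D\in[h_m,1/2]$, define $\ell$ by
\[
D^m\ell^{\beta+5/2}=N^{-1/2},
\]
so that $\ell_0\le\ell\le h_m\le D$. For $0<\eta\le1$ we use two kinds of bumps.
\begin{enumerate}
\item[(a)] $D=\ell=h_m$ and $\varphi=\eta D^m\ell^{\beta+2}K_0(x/\ell)$, where $K_0\in C_c^\infty[0,2)$ equals $y^{m+2}$ on $[0,1]$.
\item[(b)] $\varphi=\eta D^m\ell^{\beta+2}K_1((x-D)/\ell)$, where $K_1\in C_c^\infty(-\frac12,\frac12)$ and $K_1''(0)=1$.
\end{enumerate}
Set $\vartheta=x^{-m}\varphi''$. In both cases $\vartheta$ is smooth and supported in a subinterval of $[0,2D]\cap[0,1)$ of length at most $2\ell$, and
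\begin{equation}\label{E:bump}
|\vartheta^{(k)}|\lesssim\eta\,\ell^{\beta-k}\quad(0\le k\le\beta),\qquad\|\varphi\|_{L^2}\lesssim\eta N^{-1/2}.
\end{equation}
In case (a), $\vartheta=(m+1)(m+2)\eta h_m^\beta$ on $[0,h_m]$. In case (b), $\vartheta(D)=\eta\ell^\beta$.

\begin{proposition}\label{P:twopoint}
For large $N$, the equations \eqref{E:model} with coefficients $\ba^*\pm\vartheta\bq/2$ have solutions $u_\pm$ with initial condition $u^*(\cdot,0)$ and $\|u_\pm-u^*\|_{(2)}\lesssim\ell^{3/4}$. The Kullback--Leibler divergence between the laws of the two data sets is at most $C\eta^2$, where $C$ does not depend on $\eta$, $D$ or $N$.
\end{proposition}

\begin{proof}
For later use, Steps 1 and 2 treat the coefficients $\ba^*+\vartheta\bp_\pm$ for any smooth splitting $\bq=\bp_+-\bp_-$ such that $\bp_\pm\cdot\bff[u^*]\in x^kC^\infty(Q)$ for some integer $k\ge1$.

\emph{Step 1: existence.} The function $w_\pm=u_\pm-u^*$ must have zero initial and boundary data and solve
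\begin{equation}\label{E:w}
(\partial_t-\calL)w_\pm=-\kappa w_\pm\partial_xw_\pm+\vartheta\,\bp_\pm\cdot\bff[u^*+w_\pm].
\end{equation}
For every function with such data, the right side vanishes at $(0,0)$ and $(1,0)$. At $w_\pm=0$ its $\|\cdot\|_{(0)}$ norm is $O(\eta D^k\ell^{\beta-1/4})$, by \eqref{E:bump}. On the ball $\|w_\pm\|_{(2)}\le\rho\le1$ its Lipschitz constant is $O(\rho+\ell^{\beta-1/4})$. Since $\ell\to0$, \eqref{E:schauder} and the contraction principle give a solution with
\begin{equation}\label{E:wsize}
\|w_\pm\|_{(2)}\lesssim\eta D^k\ell^{\beta-1/4}.
\end{equation}

\emph{Step 2: the difference of the solutions.} The function $v=w_+-w_-$ satisfies
\[
(\partial_t-\calL)v=\varphi''\zeta-\tfrac\kappa2\big((w_++w_-)v\big)_x+\calE,
\]
where
\[
\calE=\vartheta\,\bp_+\cdot(\bff[u_+]-\bff[u^*])-\vartheta\,\bp_-\cdot(\bff[u_-]-\bff[u^*]).
\]
We show that the divergence is $O(\eta^2)$ provided that
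\begin{equation}\label{E:Ebound}
\sup_t\|\calE(\cdot,t)\|_{L^1}\lesssim\eta N^{-1/2}.
\end{equation}
Let $V=v+\varphi\zeta/c$, which vanishes at the walls. The term $\varphi''\zeta$ cancels, and there are fixed smooth functions $\zeta_0,\zeta_1$ such that
\[
(\partial_t-\calL)V=\varphi\zeta_0+\calE+\partial_x\big(\varphi\zeta_1-\tfrac\kappa2(w_++w_-)v\big).
\]
Put $M=\sup_Qt^{1/4}|V|$. Then $\|v(\cdot,s)\|_{L^2}\lesssim\eta N^{-1/2}+Ms^{-1/4}$, and \eqref{E:green} gives $M\lesssim\eta N^{-1/2}+M\|w_++w_-\|_\infty$. By \eqref{E:wsize} the last term can be absorbed. Therefore
\[
|v(x,t)|\lesssim|\varphi(x)|+\eta N^{-1/2}t^{-1/4}.
\]
We have $v(\cdot,0)=0$ and $\sum_{n\ge1}t_n^{-1/2}\Delta t\lesssim1$. Since $\Delta x\lesssim N^{-1/4}\le\ell$, the support of $\varphi$ contains $O(\ell/\Delta x)$ grid points. The divergence is thus
\[
\frac1{2\sigma^2}\sum_{i,n}v(x_i,t_n)^2=\frac N2\sum_{i,n}v(x_i,t_n)^2\,\Delta x\Delta t\lesssim N\ell\|\varphi\|_\infty^2+\eta^2\lesssim\eta^2 .
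\]

\emph{Step 3: the symmetric splitting.} Take $\bp_\pm=\pm\bq/2$ and $k=m$. When the two equations \eqref{E:w} are added, the terms $\pm\frac12\vartheta\,\bq\cdot\bff[u^*]$ cancel. Hence \eqref{E:schauder} and \eqref{E:wsize} give $\|w_++w_-\|_{(2)}\lesssim\eta D^m\ell^{2\beta-1/2}$. Here $\calE=\frac12\vartheta\,\bq\cdot(\bff[u_+]+\bff[u_-]-2\bff[u^*])$, and $\bff$ is quadratic, so
\[
|\calE|\lesssim|\vartheta|\,\big(\|w_++w_-\|_{(2)}+\|w_+\|_{(2)}^2+\|w_-\|_{(2)}^2\big).
\]
It follows that $\|\calE(\cdot,t)\|_{L^1}\lesssim\eta D^m\ell^{3\beta+1/2}\le\eta D^m\ell^{\beta+5/2}$, because $\beta\ge1$. This is \eqref{E:Ebound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Define $\bq$ by $\bq\cdot\bff[u]=(\Lambda u)^2$. Then $q_3\equiv1$, and Lemma \ref{L:blind} allows $m=10$. Fix $\eta$ so small that both pairs in Proposition \ref{P:twopoint} lie in $\calM_\delta$ and, by Pinsker's inequality, their laws are within $0.02$ in total variation. We apply Le Cam's two-point argument \cite[Chapter 2]{Tsy}. For any seminorm and any estimator, the triangle inequality shows that the two expected errors add up to at least $0.98\,\|\vartheta\bq\|$.

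Bump (a) gives part 2), and part 1) for $x\le h$. Bump (b) with $D=x$ gives part 1) for $h\le x\le1/2$. The reflection $x\mapsto1-x$ preserves the form of \eqref{E:ref} and covers $x>1/2$.

For part 3) use bump (a). Write $\Lambda=\Lambda_1+\Lambda_2$, with $\Lambda_1u=u-x\alpha_1u_x$ and $\Lambda_2u=x^2\alpha_2u_{xx}/3$, and let
\[
\bp_+\cdot\bff[u]=(\Lambda_1u)^2,\qquad\bp_-\cdot\bff[u]=-\Lambda_2u\,(2\Lambda_1u+\Lambda_2u).
\]
These involve only the stated terms, and $\bp_+-\bp_-=\bq$. Since $b(0)=0$, we have $u^*_{xx}(0,t)=0$. Thus $\Lambda_2u^*$ and $\Lambda_1u^*=\Lambda u^*-\Lambda_2u^*$ belong to $x^3C^\infty(Q)$, and \eqref{E:wsize} holds with $k=6$. Because $w_\pm(0,t)=0$, on $[0,2h]$ we have
\[
|\Lambda_1w_\pm|+|\Lambda_2w_\pm|\lesssim h^2\|w_\pm\|_{(2)}\lesssim\eta h^{\beta+8-1/4}.
\]
Therefore $\|\calE(\cdot,t)\|_{L^1}\lesssim h\cdot h^\beta\cdot h^3\cdot\eta h^{\beta+8-1/4}\le\eta h^{\beta+25/2}=\eta N^{-1/2}$. Step 2 applies, and for small $\eta$ the total variation distance is at most $0.02$. The two error probabilities of any test then add up to at least $0.98$.
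\end{proof}

\section{Recovery theory of WTEE}\label{A:upper}

We first record that the scales vary slowly. On the segment from $x$ to the far end of $I_x$ we have $D(x)/2\le D(y)\le3D(x)$. So $\ell(y)\asymp\ell(x)$ there, and the segment has bounded length in the coordinate $\varsigma$. Also $|d\log\ell/d\varsigma|=|\ell'|\le\frac{20}{2\beta+5}\,\ell/D\le3$. Hence
\begin{equation}\label{E:slow}
\ell(y)\asymp\ell(x)\ \text{ and }\ \omega(y)\asymp\omega(x)\quad\text{if }|\varsigma(y)-\varsigma(x)|\lesssim1,\text{ in particular if }y\in I_x .
\end{equation}
The main step is a deterministic stability estimate.

\begin{proposition}\label{P:stab}
Let $u^*$ be exciting, $\delta$ small and $N$ large. If $(\ba,u),(\ha,\widehat u)\in\calM_\delta$ and $\WTEE(\widehat u-u)\le SN^{-1/2}$ with $S\ge1$, then $|\ha(x)-\ba(x)|\lesssim S\,\omega(x)\ell(x)^\beta$ for all $x\in[0,1]$.
\end{proposition}

\begin{proof}
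Let $w=\widehat u-u$, $\bth=\ha-\ba$ and $H(x,z)=G(\ha(x),z)-G(\ba(x),z)$. Subtracting the two equations \eqref{E:G} gives
\begin{equation}\label{E:resid}
w_{xx}-B_0w-B_1w_x-B_2w_t=R:=H(x,u,u_x,u_t).
\end{equation}
By Lemma \ref{L:reg}, the $B_i$ and their time derivatives are bounded and Lipschitz in $x$ on $[0,1]\times J$. The definition of $G$ gives
\begin{equation}\label{E:HP}
H(x,z)=-P_{\bth(x)}(z)/\widetilde c(x,z),\qquad\widetilde c=c(x)+O(\delta),
\end{equation}
where $\widetilde c$ is $\ha(x)\cdot\partial_s\bff$ evaluated at the mean of the two values of $G$. Let $\bj(x)=j^2H(x,\cdot)(z_*)$. Then $\bj$ is bounded in $W^{\beta,\infty}$, and \eqref{E:jet} yields
\begin{equation}\label{E:jetH}
\|H(x,\cdot)\|_{C^{11}(B)}\lesssim|\bth(x)|\lesssim|\bj(x)| .
\end{equation}
If $f$ vanishes on the boundary of $I\times J$, integration by parts in both variables gives
\begin{equation}\label{E:parts}
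\Big|\iint_{I\times J}fw\Big|\le\|f_{xt}\|_{L^1}\,[w]_I .
\end{equation}

\emph{Step 1: a uniform bound on $w$.} Since $\frac1{2\beta+5}<\frac5{2\beta+25}$, we can fix an integer $k\ge\beta+2$ with $\frac1{2\beta+5}+\frac1k<\frac5{2\beta+25}$. Fix $K\in C_c^\infty(1,2)$ with integral one and vanishing moments of orders $1,\dots,k$. Average $w$ against $K$ at scale $\ell_0$ in space and at scale $\tau=N^{-1/(2k)}$ in time, reflecting $K$ when needed to stay in $[0,1]\times J$. By Lemma \ref{L:reg}, \eqref{E:parts} and the second term of \eqref{E:wtee},
\begin{equation}\label{E:sup}
\sup_{[0,1]\times J}|w|\lesssim\ell_0^{\beta+2}+\tau^k+\frac S{\ell_0\tau}\sqrt{\frac{\ell_0\log N}N}\lesssim SN^{-1/2}h^{-5/2}.
\end{equation}
Here we used $\ell_0^{\beta+2}=N^{-1/2}\ell_0^{-1/2}$ and the choice of $k$.

\emph{Step 2: a weak bound on $R$.} Fix $x$, and write $\ell,D,\omega$ for their values at $x$. Let $\phi$ be smooth and supported in $I_x$, with $|\phi^{(j)}|\lesssim\ell^{-1-j}$ for $j\le3$. Let $\Psi\in\calW$ on $I_x\times J$ vanish at the ends of $J$. By \eqref{E:resid},
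\[
\iint\phi\Psi R=\iint\big(\phi''\Psi+\phi'(2\Psi_x+B_1\Psi)\big)w+\iint\phi\,\big(\Psi_{xx}+(B_1\Psi)_x+(B_2\Psi)_t-B_0\Psi\big)w .
\]
In the first integral, the factor $f$ multiplying $w$ has $\|f_{xt}\|_{L^1}\lesssim\ell^{-3}$, and we use \eqref{E:parts}. In the second, the factor is bounded in $L^1$, and we use \eqref{E:sup}. Since $\ell\le h$,
\begin{equation}\label{E:weak}
\Big|\iint\phi\Psi R\Big|\lesssim S\omega N^{-1/2}\ell^{-5/2}=S\omega D^{10}\ell^\beta .
\end{equation}

\emph{Step 3: points near a wall.} Let $\eta>0$, let $\delta\le\delta_1$, and take $\Psi$ and $x_\eta$ from Lemma \ref{L:test}, with the same $x_\eta$ for both walls. Suppose $x\le x_\eta/2$. For large $N$ we have $I_x\subset[D,x_\eta]$. Put $K_x(y)=\ell^{-1}K((y-x)/\ell)$. Since $y\ge D\ge\ell$ on $I_x$, Step 2 applies to $\phi(y)=(D/y)^{10}K_x(y)$. Apply Lemma \ref{L:test} to $H(y,\cdot)$ for each $y\in I_x$, and combine it with \eqref{E:jetH} and \eqref{E:weak}. This gives
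\[
\Big|\int K_x\,\bj\,dy\Big|\le C_\eta S\omega\ell^\beta+C\eta\sup_{I_x}|\bth| .
\]
The moment conditions give $|\bj(x)-\int K_x\,\bj\,dy|\lesssim\ell^\beta$. By \eqref{E:jetH},
\begin{equation}\label{E:absorb}
|\bth(x)|\le C_\eta S\omega\ell^\beta+C\eta\sup_{I_x}|\bth|,
\end{equation}
where $C$ depends on neither $\eta$ nor $\delta$. The other wall is treated in the same way.

\emph{Step 4: interior points.} Let $\chi(t)$ be smooth, positive inside $J$, and zero at its ends. By (E1), the matrix $\mathcal G(y)=\int_J\chi\,\bff[u^*]\bff[u^*]^T\,dt$ has a smooth inverse on $[x_\eta/2,1-x_\eta/2]$. For large $N$, this interval contains $I_x$ whenever it contains $x$. Take $\Psi=-c\chi\,\mathcal G^{-1}\bff[u^*]$. By \eqref{E:HP} we have $R=-\bth\cdot\bff[u]/\widetilde c$, so
\[
\Big|\int_J\Psi R\,dt-\bth\Big|\le C_\eta\delta\,|\bth| .
\]
Apply \eqref{E:weak} with $\phi=K_x$, reflected if $x>1/2$, and use $D\le1$ and $|\bth(x)-\int K_x\bth\,dy|\lesssim\ell^\beta$. We obtain \eqref{E:absorb} again, provided that $C_\eta\delta\le\eta$.

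\emph{Step 5: absorption.} Let $M=\sup_x|\bth(x)|/(\omega(x)\ell(x)^\beta)$, which is finite. By \eqref{E:absorb} and \eqref{E:slow}, $M\le C_\eta S+C'\eta M$, with $C'$ independent of $\eta$ and $\delta$. Choose $\eta=1/(2C')$, then $\delta$ small, and then $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Let $\Xi$ be the bilinear interpolant of the noise. By Lemma \ref{L:reg} and \eqref{E:grid},
\[
|U-u-\Xi|\lesssim\Delta x^2+\Delta t^2\lesssim N^{-1/2}\quad\text{on }[0,1]\times J,
\]
so $\WTEE(U-u-\Xi)\lesssim N^{-1/2}$.

The bilinear hat functions are nonnegative, sum to one, and have integrals at most $\Delta x\Delta t$. By the Cauchy--Schwarz inequality, $\iint f\Xi$ is therefore a centered Gaussian variable with variance at most $\|f\|_{L^2}^2/N$. Thus the integrals of $\sqrt N\,\Xi$ over rectangles have increments dominated in $L^2$ by those of a Brownian sheet. After rescaling $I$ to unit length, Dudley's entropy bound and the Borell--TIS inequality \cite[Theorems 1.3.3 and 2.1.1]{AT} give
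\begin{equation}\label{E:tail}
\mathbb P\big([\Xi]_I>s\sqrt{|I|/N}\big)\le Ce^{-s^2/C}\qquad\text{for every interval $I$ and every $s>0$}.
\end{equation}

Divide $[0,1]$ into cells of unit length in the coordinate $\varsigma$; the last cell may be shorter. By \eqref{E:slow}, each $I_x$ is covered by a bounded number of cells, of length $O(\ell(x))$, on which $\omega\asymp\omega(x)$. For each integer $j\ge0$, only a bounded number of cells meet $\{j\le n(x)<j+1\}$. By \eqref{E:tail}, the probability that the first term of $\WTEE(\Xi)$ exceeds $sN^{-1/2}$ is at most $C\sum_{j\ge0}(e+j)^{-s^2/C}$, which is integrable over large $s$. The second term is handled by a union bound over $O(1/\ell_0)$ intervals of length $\ell_0$. Hence $\E\,\WTEE(\Xi)\lesssim N^{-1/2}$.

The true pair competes in Step 3 of Algorithm \ref{alg}, so $\WTEE(\widehat u-u)\le2\,\WTEE(U-u)+N^{-1/2}$. Proposition \ref{P:stab} thus applies with a random $S\ge1$ such that $\E S\lesssim1$. This proves \eqref{E:upper}.

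Since $\omega(x_*)=1$, the choice $x_*=x$ gives $\calR(x)\lesssim\ell(x)^\beta$. For the $L^p$ bound, note that $\ell=h\,(h/D)^{20/(2\beta+5)}$ and $n\le D/\ell$. Since $20\beta/(2\beta+5)>2$, we get $\omega\ell^\beta\lesssim h^\beta(h/D)^2$. The $L^p$ norm of this function is $O(h^{\beta+1/p})$. Theorem \ref{T:lower} supplies the matching lower bounds.
\end{proof}

\section{Existence of exciting solutions}\label{A:exist}

\begin{proof}[Proof of Proposition \ref{P:exist}]
\emph{Openness.} Suppose $u^*$ satisfies (E2). For small $\delta$, the fluxes of a solution in $\calM_\delta$ are close to those of $u^*$ in $C^3(J)$. The crossings are transversal, so (E2) persists. Next suppose $\bth\cdot\bff[u](x,\cdot)=0$ on $J$ for some $0<x\le x_\eta$. Lemma \ref{L:test} with $H=P_{\bth}$, together with \eqref{E:jet}, gives $|\bth|\lesssim\eta|\bth|$. Thus $\bth=0$ if $\eta$ is small. So (E2) alone implies the independence in (E1) within a fixed distance $x_\eta$ of the walls, throughout $\calM_\delta$. If $u^*$ also satisfies (E1), then independence persists on $[x_\eta,1-x_\eta]$ by continuity of the Gram matrix.

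\emph{Existence for $\kappa=0$.} The operator $c\partial_x^2+b\partial_x+r$ with Dirichlet conditions is self-adjoint for a smooth positive weight. Let $\phi_n$ be its normalized eigenfunctions, with eigenvalues $-\lambda_n$. The classical Sturm--Liouville asymptotics give, for large $n$,
\[
\lambda_n\asymp n^2,\qquad|\phi_n'(0)|\asymp|\phi_n'(1)|\asymp n,\qquad\|\phi_n\|_{C^k}\lesssim n^k .
\]
Let $\mathcal V$ be the linear span of the solutions $e^{-\lambda_nt}\phi_n(x)$. For finitely many distinct times $\tau_k$, each of the following families of functionals is linearly independent on $\mathcal V$:
\begin{enumerate}
\item[(i)] $\partial_t^ju_x(y_k,\tau_k)$ for $j=0,1,2$, where each $y_k$ is one of the walls;
\item[(ii)] $\partial_x^ju(x,\tau_k)$ for $j=0,1,2$, where $x\in(0,1)$ is fixed.
\end{enumerate}
To see this, evaluate a nontrivial relation on $e^{-\lambda_nt}\phi_n$ and consider the earliest time that occurs in it. In case (i), its contribution dominates all others as $n\to\infty$, a contradiction. In case (ii), we obtain a nonzero distribution $\mathcal D$ of order at most two, supported at $x$, such that $\mathcal D\phi_n$ decays exponentially. The eigenfunction series of any $\psi\in C_c^\infty(0,1)$ converges in $C^2$, so $|\mathcal D\psi|\lesssim\|\psi\|_{L^2}$. This is impossible for a nonzero distribution supported at a point.

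By (i), we can prescribe $(g,g',g'')$ freely at $18$ times for each wall, using $36$ distinct times in the interior of $J$. Take $g=0$ at these times, and choose the values $(g',g'')$ generically. Distinct monomials are linearly independent, so we obtain $u^1\in\mathcal V$ satisfying (E2). By the first paragraph, it remains to perturb $u^1$ slightly so that the independence in (E1) holds on a fixed interval $[x_\eta,1-x_\eta]$.

Fix $11$ times in $J$. By (ii) and compactness, there is a finite-dimensional subspace $\mathcal V'\subset\mathcal V$ containing $u^1$ such that
\[
(u,x)\mapsto\big((u,u_x,u_{xx})(x,\tau_k)\big)_{k=1}^{11}\in\R^{33}
\]
is a submersion near $\mathcal V'\times[x_\eta,1-x_\eta]$. The $11$-tuples of points on which some nonzero polynomial of degree at most two vanishes form a semialgebraic set of dimension at most $9+2\cdot11=31$. Its preimage is a finite union of submanifolds of dimension at most $\dim\mathcal V'-1$. The projection of this preimage to $\mathcal V'$ has measure zero. Hence almost every $u^2\in\mathcal V'$ near $u^1$ is exciting.

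\emph{Existence for $\kappa\ne0$.} Let $u^2$ be the exciting solution just found for the equation without the term $uu_x$. It is defined for all $t\in\R$. On $[-1,T]$, solve
\[
v_t=cv_{xx}+bv_x+rv-\epsilon\kappa vv_x,\qquad v(\cdot,-1)=u^2(\cdot,-1),
\]
with zero boundary data. The nonlinear term vanishes at the walls. For small $\epsilon>0$, \eqref{E:schauder} and the contraction principle therefore give a solution within $O(\epsilon)$ of $u^2$ in $C^{2+1/4,1+1/8}$. The coefficients are smooth, so the proof of Lemma \ref{L:reg} shows that $v\in C^\infty(Q)$. By openness, $v$ is exciting. Finally, $u^*=\epsilon v$ solves \eqref{E:ref}, and (E1) and (E2) are unchanged under multiplication by a nonzero constant.
\end{proof}

\end{document}
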